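\documentclass[10pt,conference]{IEEEtran}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newcommand{\X}{{\mathbf X}}
\newcommand{\Y}{{\mathbf Y}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cX}{{\cal X}}
\newcommand{\pe}{P_e^{\ast}}
\newcommand{\gb}{\bar g}
\newcommand{\tends}{\rightarrow}
\newenvironment{pf}{\par\noindent{\it Proof: }}{\hspace*{\fill}\rule{2mm}{2mm}\par\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Sharp Cluster Size Thresholds for Recovering Every Block Constant Rating Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary $m\times n$ rating matrix with hidden row and column clusters is observed through errors and erasures. Aditya, Dabeer and Dey showed that exact recovery sets in at cluster size $\ln(mn)/\ln(1/p_1)$, where $p_1$ is the Bhattacharyya parameter of the channel, provided that the clusters have equal sizes and are filled with independent fair bits. We remove both assumptions and bound the maximal probability of error. The same threshold holds for all matrices whose distinct rows, and distinct columns, differ in a superlogarithmic number of places. We also find the sharp threshold when no separation is assumed, for every aspect ratio. For $m=\beta n$, every matrix whose row and column clusters have at least $(1+\delta)K\ln(n)$ members can be recovered, where $K$ is an explicit function of the channel, and this is false for $(1-\delta)K\ln(n)$. On a channel with errors, maximum likelihood decoding does not attain $K$.
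\end{abstract}

\section{Introduction}

A recommendation system has to infer a matrix of ratings from a few noisy entries. Aditya, Dabeer and Dey \cite{add} cast this as a decoding problem. Items and buyers fall into unknown clusters, the true binary rating depends only on the pair of clusters, and each entry passes through an erasure channel and a binary symmetric channel (BSC). Their main theorem says that the cluster size needed for exact recovery has order $\ln(mn)$, and the journal version \cite{add2} identifies the constant. These results concern the error averaged over an ensemble with equal cluster sizes and independent, uniform block values. For a fixed matrix, the algorithm of \cite{add} needs cluster sizes of order $\sqrt{mn\ln(m)\ln(n)}$.

Later work on this model, on bit error rates \cite{barman} and on sparse sampling and running time \cite{xu}, retains the random block values. Arbitrary block values are allowed in \cite{gao}, which finds the minimax squared error but does not give exact recovery. Optimal misclassification rates for bipartite block models are obtained in \cite{zhou} under regularity conditions. Exact recovery is understood up to constants for block diagonal patterns \cite{chenxu}, and with sharp constants for one hidden block of known size \cite{bis}, \cite{hwx}.

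In this paper the block values are arbitrary, and the sizes and numbers of the clusters are unknown apart from lower bounds on the sizes. Two row clusters may now differ in only $O(\ln m)$ columns. Such a difference is far below the noise in the distance between two observed rows, so clustering can no longer be done by comparing pairs of rows. For a fixed channel we prove the following (Theorem \ref{thm:final}).
\begin{itemize}
\item The threshold of \cite{add}, \cite{add2}, including its constant, holds for {\it every} matrix whose distinct rows differ in $\omega(\ln m)$ places and whose distinct columns differ in $\omega(\ln n)$ places. Recovery in the average case is a consequence.
\item With no assumption on separation, there is a sharp threshold on the number of rows in a row cluster and another on the number of columns in a column cluster. The cluster size needed for a fixed matrix is thus of order $\ln(m)\ln(n)$, in place of $\sqrt{mn\ln(m)\ln(n)}$.
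\end{itemize}
These are information theoretic results. Except when the separation is large, our decoders use exhaustive search, and a remark at the end gives evidence that polynomial time is out of reach.

Section \ref{sect:model} sets up the model. Section \ref{sect:main} contains the theorems and their proofs, and Section \ref{sect:con} lists what remains open.

\section{Our Model and Notation}
\label{sect:model}

Let $\X\in\{0,1\}^{m\times n}$. Its {\it row clusters} are the classes of identical rows, and the common row of a cluster is its {\it pattern}. Column clusters are defined in the same way. A {\it block} is the product of a row cluster and a column cluster, and $s_\ast(\X)$ is the smallest number of entries in a block, called the smallest cluster size in \cite{add}. We study two classes.
\begin{itemize}
\item $\cM(s,u,v)$ consists of the matrices with $s_\ast(\X)\ge s$ in which unequal rows differ in at least $u$ places and unequal columns differ in at least $v$ places.
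\item $\cX(a,b)$ consists of the matrices in which every row cluster has at least $a$ rows and every column cluster has at least $b$ columns.
\end{itemize}
Here $s,a,b$ are positive integers. Two rows always differ on a union of column clusters, so $\cX(a,b)\subseteq\cM(ab,b,a)$.

The observation $\Y$ is obtained by erasing each entry with probability $\epsilon$ and flipping each remaining entry with probability $p$, all independently. The parameters are known, with $0\le p<1/2$, $0\le\epsilon<1$ and $p+\epsilon>0$. Write $W(y|x)$ for this channel. For a class $\cC$, let
\[
\pe(\cC)=\inf_{\hat\X}\max_{\X\in\cC}\Pr\big(\hat\X(\Y)\ne\X\big).
\]
For $\theta\in[0,1]$, let
\[
g(\theta)=-\ln\sum_y W(y|0)^\theta W(y|1)^{1-\theta},
\]
where the sum is over the outputs possible under both inputs. This function is nonnegative, concave and symmetric about $1/2$. Its maximum is
\[
\gb=g(1/2)=\ln(1/p_1),\quad p_1=\epsilon+2(1-\epsilon)\sqrt{p(1-p)}.
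\]
With $\nu=\min(\lfloor m/a\rfloor,\lfloor n/b\rfloor)$, define
\begin{equation}
\label{eq:ab}
\begin{split}
a^\ast&=\min_{0\le\theta\le1/2}\frac{\ln n+\theta\ln\nu}{g(\theta)},\\
b^\ast&=\min_{0\le\theta\le1/2}\frac{\ln m+\theta\ln\nu}{g(\theta)},
\end{split}
\end{equation}
a ratio being infinite if $g(\theta)=0$. Since $1\le\nu\le\min(m,n)$,
\begin{equation}
\label{eq:range}
\frac{\ln n}{\gb}\le a^\ast\le\frac{3\ln n}{2\gb},\qquad
\frac{\ln m}{\gb}\le b^\ast\le\frac{3\ln m}{2\gb}.
\end{equation}

We count objects by describing them. A {\it description from} $\X$ is a sequence of choices, each made from a finite set that is determined by $\X$ and the earlier choices. These also determine when the sequence ends. The {\it cost} is the sum of the logarithms of the sizes of the sets. Making every choice uniformly at random proves Kraft's inequality: $e^{-\text{cost}}$ sums to at most one over all descriptions. A list of $k$ elements from a set of size $M$, with $k$ not known in advance, costs $k\ln(2M)+\ln2$, using one bit at each step to say whether the list continues.

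\section{Main Results}
\label{sect:main}

Section \ref{sect:lower} gives the converses for both classes. Section \ref{sect:sep} bounds the error of the maximum likelihood (ML) decoder on $\cM(s,u,v)$. Section \ref{sect:nosep}, the main part of the work, constructs a different decoder for $\cX(a,b)$. Section \ref{sect:final} combines the bounds.

\subsection{Lower Bounds on the Probability of Error}
\label{sect:lower}

We start with an estimate for testing two hypotheses with unequal priors, proved by the tilting method of \cite{sgb}. Let $\lambda$ be the maximum of $|\ln(W(y|0)/W(y|1))|$ over the outputs possible under both inputs.

\begin{lemma}
\label{lem:test}
Let $P_x$ be the law of $b$ channel outputs when all $b$ inputs equal $x$. For every $k\ge1$ there is $\theta\in[0,1/2]$ such that
\[
\sum_y\min\big(kP_0(y),P_1(y)\big)\ge\tfrac34\,k^\theta e^{-bg(\theta)-2\lambda\sqrt b}.
\]
\end{lemma}
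\begin{pf}
Let $\theta$ minimize $f(\theta)=\theta\ln k-bg(\theta)$ on $[0,1/2]$. As $f'(1/2)=\ln k\ge0$, either $f'(\theta)=0$, or $\theta=0$ and $f'(0)\ge0$. On the common support of $P_0$ and $P_1$, put $L=\ln(kP_0/P_1)$ and $Q=P_1e^{\theta L-f(\theta)}$. Then $Q$ is a product probability law under which $L$ has mean $f'(\theta)$ and variance at most $b\lambda^2$, and
\[
\min(kP_0,P_1)=e^{f(\theta)}\,Q\,e^{\min(L,0)-\theta L}.
\]
By Chebyshev's inequality, $|L-f'(\theta)|\le2\lambda\sqrt b$ with $Q$-probability at least $3/4$. On this event $\min(L,0)-\theta L\ge-2\lambda\sqrt b$ in both cases.
\end{pf}

\begin{theorem}
\label{thm:lower}
Fix $p,\epsilon$ and $\delta\in(0,1)$, and let $m,n\tends\infty$.
\begin{enumerate}
\item If $\ln m=\Theta(\ln n)$, $u\le n/4$, $v\le m/4$ and $s\le(1-\delta)\ln(mn)/\gb$, then $\pe(\cM(s,u,v))\tends1$.
\item If $a\le m/3$, $b\le n/3$, and either $a\le(1-\delta)a^\ast$ or $b\le(1-\delta)b^\ast$, then $\pe(\cX(a,b))\tends1$.
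\end{enumerate}
\end{theorem}
\begin{pf}
Part 1) follows the known-clustering argument of \cite{add}, \cite{add2}. Split the columns into $t=\lfloor n/s\rfloor$ groups of size $s$, adding any remaining columns to the last group. Give each row an independent fair bit on each group. Then $s_\ast(\X)\ge s$. By Hoeffding's inequality, except with probability $m^2e^{-t/18}+n^2e^{-m/18}=o(1)$, any two rows differ on at least $t/3$ groups and any two groups differ on at least $m/3$ rows. So $\X\in\cM(s,u,v)$ with probability $1-o(1)$. By Lemma \ref{lem:test} with $k=1$, each of $m(t-1)$ independent bits has Bayes error $q\ge\frac38e^{-s\gb-2\lambda\sqrt s}$. Any estimator succeeds with probability at most $e^{-m(t-1)q}$, and $m(t-1)q\ge(mn)^{\delta-o(1)}$.

For Part 2), we may assume by transposition that $b\le(1-\delta)b^\ast$. Let $k=\lfloor\nu/3\rfloor$, so that $k\ge\nu/5$ and $k+1\le2\nu/3$. Choose disjoint sets $F_1,\dots,F_k$ of $b$ columns each; at least $b$ columns are left over. Let $x_0$ be the zero row and let $x_l$ be the indicator of $F_l$. Reserve $a$ rows for each of $x_0,\dots,x_k$. Each of the other $M\ge m/3$ rows is, independently, $x_0$ with probability $1/2$ and $x_l$ with probability $1/(2k)$ for $1\le l\le k$. All these matrices lie in $\cX(a,b)$.

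For one of the $M$ random rows, let $z_l(y)$ be the joint probability of the row $x_l$ and the output $y$. For nonnegative numbers,
\[
\sum_{l=0}^kz_l-\max_{0\le l\le k}z_l\ge\sum_{l=1}^k\min(z_0,z_l).
\]
Summing over $y$ shows that the Bayes error for this row satisfies $q\ge\frac12\sum\min(kP_0,P_1)$. For the $\theta$ of Lemma \ref{lem:test}, the hypothesis gives $bg(\theta)\le(1-\delta)(\ln m+\theta\ln\nu)$. Therefore
\[
Mq\ge\frac{m^\delta}{8\sqrt5}\,e^{-2\lambda\sqrt b},
\]
which tends to infinity because $b=O(\ln m)$. The rows are independent, so any estimator succeeds with probability at most $e^{-Mq}$.
\end{pf}

\subsection{Probability of Error When Clusters are Separated}
\label{sect:sep}

The next bound is not asymptotic, so it also applies when $p$ and $\epsilon$ vary with $m$ and $n$.

\begin{theorem}
\label{thm:ml}
Let $s\le mn$ and
\[
R=\frac{\ln(2mn/s)}{s}+\frac{4\ln(2m)}{u}+\frac{4\ln(2n)}{v}.
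\]
If $R\le\gb$, then for every $\X\in\cM(s,u,v)$ the ML decoder over this class errs with probability at most
\[
8\exp\big(-(\gb-R)\min(s,u,v)\big).
\]
\end{theorem}
\begin{pf}
Let $\X'\ne\X$ be in the class and differ from $\X$ in $d$ entries. If two rows are equal in one matrix and unequal in the other, then $d\ge u$. If this happens for two columns, then $d\ge v$. Otherwise the matrices have the same blocks and $d\ge s$. Thus
\begin{equation}
\label{eq:dmin}
d\ge\min(s,u,v).
\end{equation}

We describe $\X'$ from $\X$ at cost at most $Rd+\ln8$. Call a row {\it moved} if the two matrices differ on it in at least $u/2$ places, and {\it settled} otherwise. There are at most $2d/u$ moved rows. By the triangle inequality, two settled rows are equal in $\X$ if and only if they are equal in $\X'$. The same holds for columns, with $v$ in place of $u$.

Choose one representative from each row cluster and each column cluster of $\X'$. This selects one entry in each block of $\X'$. If the choices are uniform and independent, a given entry is selected with probability at most $1/s$. So we can fix the representatives in such a way that the matrices differ on at most $d/s$ selected entries.

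List the moved rows. With each, give the first settled row of its cluster in $\X'$, or the first row of that cluster if none is settled, and one bit saying whether the moved row is a representative. Each item has $2m^2$ possible values, so the list costs at most $(4d/u)\ln(2m)+\ln2$. It determines the row clusters of $\X'$. It also determines the row of $\X$ at each representative, since the settled rows in a cluster of $\X'$ are all equal in $\X$. Do the same for the columns. The value of $\X$ at every selected entry is now known. Finally, list the blocks of $\X'$ on which $\X'$ differs from that value. There are at most $mn/s$ blocks, so this costs at most $(d/s)\ln(2mn/s)+\ln2$.

Kraft's inequality gives $\sum_{\X'}e^{-Rd}\le8$. By the Bhattacharyya bound, $\X'$ is at least as likely as $\X$ with probability at most $e^{-\gb d}$. The union bound and \eqref{eq:dmin} finish the proof.
\end{pf}

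\subsection{Probability of Error Without Separation}
\label{sect:nosep}

Theorem \ref{thm:ml} already shows that $a=O(\ln n)$ and $b=O(\ln m)$ suffice for $\cX(a,b)$. To reach the exact constants we compare two candidates on a well chosen subset of the entries where they differ, with a threshold set by the costs of describing that subset. Penalizing by code length \cite{barron} and building estimators from weighted tests \cite{birge} are classical ideas. What has to be shown here is that a suitable subset always exists.

\begin{lemma}
\label{lem:witness}
For each $\X\in\cC$, let $\ell_\X$ assign a value in $[0,\infty]$ to each set of positions, with $\sum_Se^{-\ell_\X(S)}\le1$. Suppose that any distinct $\X,\X'\in\cC$ have a {\em witness}: a set $S$ on all of which they differ, with $\ell_\X(S)$ and $\ell_{\X'}(S)$ finite, such that
\begin{equation}
\label{eq:witness}
\theta\ell_\X(S)+(1-\theta)\ell_{\X'}(S)\le|S|g(\theta)-\gamma
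\end{equation}
for some $\theta\in[0,1]$. Then $\pe(\cC)\le e^{-\gamma}$.
\end{lemma}
\begin{pf}
Put
\[
\Lambda_\X(S)=\sum_{(i,j)\in S}\ln\frac{W(Y_{ij}|1-X_{ij})}{W(Y_{ij}|X_{ij})}.
\]
Accept $\X$ if $\Y$ has positive probability under $\X$ and
\begin{equation}
\label{eq:accept}
\rho\Lambda_\X(S)+|S|g(\rho)<\ell_\X(S)+\gamma
\end{equation}
for all $\rho\in[0,1]$ and all $S$ with $\Lambda_\X(S)$ finite. The decoder outputs an accepted matrix, if there is one.

Suppose $\X$ is the true matrix and fix $S$. The expectation of $e^{\rho\Lambda_\X(S)}$ over the event that $\Lambda_\X(S)$ is finite is $e^{-|S|g(\rho)}$. By Markov's inequality, a violation of \eqref{eq:accept} for a given $\rho$ has probability at most $e^{-\ell_\X(S)-\gamma}$. As $\rho$ varies, these violations are upper tail events of one finitely valued random variable, so their union is one of them. Summing over $S$, we find that $\X$ is accepted with probability at least $1-e^{-\gamma}$.

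Suppose two matrices $\X,\X'$ are both accepted, and let $S,\theta$ satisfy \eqref{eq:witness}. Then $\Lambda_{\X'}(S)=-\Lambda_\X(S)$ is finite. Multiply \eqref{eq:accept} for $\X$ with $\rho=1-\theta$ by $\theta$, multiply \eqref{eq:accept} for $\X'$ with $\rho=\theta$ by $1-\theta$, and add. The log likelihood ratios cancel, and the result contradicts \eqref{eq:witness}.
\end{pf}

We also need two standard combinatorial facts. The first concerns the graph on a set of binary vectors that joins vectors at Hamming distance one. Our use of it is borrowed from the one-inclusion graph method \cite{hlw}.

\begin{lemma}
\label{lem:comb}
\begin{enumerate}
\item Any $N$ distinct binary vectors of a common length can be numbered so that each has at most $\log_2N$ neighbors with a higher number. Over all lengths, at most $N^{2N}$ graphs on $\{1,\dots,N\}$ arise from such vectors.
\item Given two partitions of $\{1,\dots,n\}$ into parts of size at least $b$, and weights $c_j\ge0$, there is a set $J$ that meets every part of both and has $\sum_{j\in J}c_j\le\frac1b\sum_{j=1}^nc_j$.
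\end{enumerate}
\end{lemma}
\begin{pf}
A set of vectors with minimum degree $k\ge1$ is split by a nonconstant coordinate into two sets with minimum degree at least $k-1$. By induction it has at least $2^k$ elements. So we may repeatedly remove a vector of degree at most $\log_2N$, and number the vectors in order of removal. The graph is determined by a spanning tree of each component together with the coordinate that changes along each tree edge. After renaming the coordinates that occur, each vertex has at most $N$ choices of parent (itself for a root) and $N$ choices of coordinate.

For Part 2), consider the vectors in $[0,1]^n$ whose sum over every part is at least one. The constraint matrix is the incidence matrix of a bipartite multigraph. It is totally unimodular, so the vertices of this polytope are integral \cite[Chapter 19]{schrijver}. The constant vector $1/b$ is feasible, and some vertex has no larger weight.
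\end{pf}

\begin{theorem}
\label{thm:upper}
Fix $p,\epsilon$ and $\delta>0$. There is $c>0$ such that, for all sufficiently large $m$ and $n$, if $a\ge(1+\delta)a^\ast$ and $b\ge(1+\delta)b^\ast$, then
\[
\pe(\cX(a,b))\le e^{-c\min(a,b)}.
\]
\end{theorem}
\begin{pf}
Let $\eta\in(0,1/10)$ be a small constant depending only on $p,\epsilon,\delta$. Asymptotic notation refers to $m,n\tends\infty$. It may depend on $\eta$ but is uniform in $a,b$ and the matrices. By \eqref{eq:range}, $a$ and $b$ tend to infinity.

Below we give finitely many formats for describing a set of positions from a matrix. A description begins by choosing its format, at cost $O(1)$. Let $\ell_\X(S)$ be the least cost of a description of $S$ from $\X$. Fix distinct $\X,\X'\in\cX(a,b)$. By Lemma \ref{lem:witness}, it suffices to find a witness with $\gamma=c\min(a,b)$. Since $g(\theta)=g(1-\theta)$, we may exchange $\X$ and $\X'$ when convenient.

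\smallskip
{\it Terminology.}
Let $E$ be the set of positions where the matrices differ, and $d=|E|$. Let $E_i$ be the set of columns where they differ in row $i$, and $w_i=|E_i|$. For row clusters $A,B$ of either matrix, $D(A,B)$ is the set of columns where their patterns differ.

A row cluster $A$ of $\X$ and a row cluster $B$ of $\X'$ are {\it partners} if $|D(A,B)|<b/2$. Distinct patterns of one matrix are at distance at least $b$, so a cluster $A$ has at most one partner, which we denote by $\tilde A$. Each row $i$ belongs to one cluster of each matrix. It is {\it settled} if these are partners, that is, if $w_i<b/2$, and {\it moved} otherwise.

A row cluster of either matrix is {\it light} if the average of $w_i$ over it is less than $\eta b$, and {\it heavy} otherwise. A light cluster $A$ contains a row with $w_i<\eta b$, and less than a fraction $2\eta$ of its rows are moved. Hence it has a partner, and
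\begin{equation}
\label{eq:light}
|D(A,\tilde A)|<\eta b,\qquad|\tilde A|\ge|A|/2.
\end{equation}
By the triangle inequality, a moved row in a light cluster has
\begin{equation}
\label{eq:moved}
w_i\ge(1-\eta)b.
\end{equation}

A moved row is {\it mixed} if exactly one of its two clusters is light, and that cluster is then its {\it source}. A mixed row is {\it short} if $w_i<(2-3\eta)b$. A heavy cluster $H$ is {\it crowded} if it contains at least $\eta^2|H|$ short rows and its short rows have at least three different sources.

Within a single matrix, a column cluster is {\it near} row $i$ if some row at distance less than $4b$ from row $i$ differs from it on that cluster. Each of the at most $\lfloor m/a\rfloor$ patterns accounts for at most three such clusters, and there are at most $\lfloor n/b\rfloor$ column clusters. So at most $3\nu$ column clusters are near a given row.

\smallskip
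{\it A sufficient condition.}
Let $h$ be the binary entropy function in nats, and $\xi=2h(3\eta)$. Once a set $U$ has been described, a subset $S$ that omits at most a fraction $3\eta$ of it can be described at an extra cost $h(3\eta)|U|\le\xi|S|$. We call this step {\it trimming}.

Suppose that $S\subseteq E$ and an integer $\sigma\ge1$ satisfy
\begin{equation}
\label{eq:local}
\begin{split}
|S|&\ge(1-3\eta)\sigma b,\\
\ell_\X(S)&\le(1+o(1))\sigma(\ln m+\ln\nu)+\xi|S|,\\
\ell_{\X'}(S)&\le(1+o(1))\sigma\ln m+\xi|S|.
\end{split}
\end{equation}
Let $\theta$ attain $b^\ast$ in \eqref{eq:ab}. Then $\ln m+\theta\ln\nu\le bg(\theta)/(1+\delta)$, so the left side of \eqref{eq:witness} is at most
\[
|S|\left(\frac{(1+o(1))g(\theta)}{(1+\delta)(1-3\eta)}+\xi\right).
\]
Also $g(\theta)\ge(\ln m)/b^\ast\ge2\gb/3$, while $\xi\tends0$ as $\eta\tends0$. For small $\eta$, the set $S$ is therefore a witness with $\gamma$ a positive constant times $b$.

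\smallskip
{\it Case 1: some moved row has two light clusters.}
Let this row $i$ lie in the cluster $A$ of $\X$ and the cluster $B$ of $\X'$. We may assume $|B|\le|A|$. Put
\[
U=D(A,\tilde B),\qquad U'=D(\tilde A,B).
\]
These are unions of column clusters of $\X$ and of $\X'$ respectively. They are nonempty because $A$ and $B$ are not partners. By \eqref{eq:light}, the sets $U$, $U'$ and $E_i=D(A,B)$ agree outside a set of fewer than $2\eta b$ columns. Thus
\[
S=\{i\}\times(U\cap U'\cap E_i)
\]
is obtained from either $\{i\}\times U$ or $\{i\}\times U'$ by trimming fewer than $2\eta b$ positions.

If $\max(|U|,|U'|)\ge2b$, describe $S$ from either matrix by naming row $i$ and one other row, and trimming the set on which they differ. This gives \eqref{eq:local} with $\sigma=2$.

Otherwise $U$ and $U'$ are single column clusters. From $\X$, name $i$ and the cluster $U$ near it, at cost at most $\ln(3m\nu)$. From $\X'$, consider all pairs consisting of a row and a column cluster, such that flipping the row on that column cluster gives the pattern of a row cluster at least half as large as the row's own. The pair $(i,U')$ is one of them, because $|\tilde A|\ge|A|/2\ge|B|/2$.

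To count these pairs, view the patterns of $\X'$ as vectors indexed by its column clusters. An edge between clusters $B_1$ and $B_2$ accounts for at most $3\min(|B_1|,|B_2|)$ pairs. Charge them to the endpoint with the lower number in Lemma \ref{lem:comb}, Part 1). The cluster sizes sum to $m$, so there are at most $3m\log_2m$ pairs. Naming $(i,U')$ therefore costs $(1+o(1))\ln m$, and \eqref{eq:local} holds with $\sigma=1$.

\smallskip
{\it Case 2: some row cluster $H$ is crowded.}
We may assume that $H$ is a cluster of $\X'$. Let $\sigma$ be the number of its short rows, so $\sigma\ge\eta^2|H|\ge\eta^2a\tends\infty$. Consider a short row $i\in H$ with source $A$. The set $U'_A=D(\tilde A,H)$ is nonempty and has fewer than $w_i+\eta b<2b$ columns. It is therefore a single column cluster of $\X'$, near row $i$. Different sources have different partners, so their sets $U'_A$ are distinct, and hence disjoint.

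Choose two other sources $A_2,A_3$ of short rows of $H$, and put
\[
U_A=D(A,A_2)\cap D(A,A_3).
\]
This is a union of column clusters of $\X$. The same expression for the three partners equals
\[
(U'_A\cup U'_{A_2})\cap(U'_A\cup U'_{A_3})=U'_A.
\]
Consequently $U_A$, $U'_A$ and $E_i$ agree outside the fewer than $3\eta b$ columns on which one of $A,A_2,A_3$ differs from its partner. It follows that $0<|U_A|<w_i+3\eta b<2b$, so $U_A$ is a single column cluster of $\X$. It is near row $i$, because $A$ and $A_2$ are both at distance less than $2b$ from $H$.

Let $S$ be the union, over the short rows $i$ of $H$, of the sets $\{i\}\times(U_A\cap U'_A\cap E_i)$. From $\X$, list the $\sigma$ pairs $(i,U_A)$, at cost at most $\sigma\ln(6m\nu)+\ln2$, and trim. From $\X'$, name $H$, mark its short rows with one bit per row of $H$, name the cluster $U'_A$ near each marked row, and trim. The cost before trimming is at most
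\[
\ln m+|H|\ln2+\sigma\ln(3\nu)\le(1+o(1))\sigma\ln m.
\]
Thus \eqref{eq:local} holds again.

\smallskip
Everything so far applies to columns as well, with $(m,a)$ and $(n,b)$ exchanged. One case remains.

\smallskip
{\it Case 3: Cases 1 and 2 occur neither for rows nor for columns.}
We show that $E$ itself is a witness. Put $T=d\ln(m)/b$. We claim that describing the row partition of $\X'$ from $\X$, and that of $\X$ from $\X'$, costs in total at most
\begin{equation}
\label{eq:rows}
(1+4\eta+o(1))T+O(1).
\end{equation}
Let $N\le 2m$ be the number of heavy row clusters in the two matrices together. By the definition of heavy,
\begin{equation}
\label{eq:heavy}
\sum_{H\text{ heavy}}|H|\le\frac{2d}{\eta b},\qquad N\le\frac{2d}{\eta ab}.
\end{equation}
So a cost of $O(\ln m)$ per heavy cluster, or of $O(\ln\ln m)$ per row of a heavy cluster, adds only $o(T)$.

Let $I$ be the set of moved rows with two heavy clusters. Every other moved row is mixed. Apply Lemma \ref{lem:comb}, Part 2), to the two column partitions, with $c_j=|\{i\in I:j\in E_i\}|$. We obtain a set $J$ of columns with
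\begin{equation}
\label{eq:J}
\sum_{i\in I}|E_i\cap J|\le\frac1b\sum_{i\in I}w_i.
\end{equation}
Restrict the patterns of all $N$ heavy clusters to $J$. Let $\Gamma$ be the graph on the distinct vectors so obtained, numbered as in Lemma \ref{lem:comb}, Part 1). Since $J$ meets every column cluster of both matrices, each vertex carries at most one cluster of each matrix. We use the same numbered graph in both directions. The set $J$ itself is never described.

Here is the description from $\X$; the one from $\X'$ is symmetric. It starts with a header that gives
\begin{itemize}
\item the list of heavy clusters of $\X$;
\item a symbol for each heavy cluster of $\X'$, together with its partner if it has one;
\item the numbered graph $\Gamma$ and the vertex of each heavy cluster;
\item the sources of the short rows of each heavy cluster of $\X$ that has at most two such sources.
\end{itemize}
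A cluster of $\X'$ is named by its symbol if it is heavy, and by its partner if it is light. There are at most $2m$ possible names. By Lemma \ref{lem:comb}, the header costs $O(N\ln m+1)=o(T)+O(1)$.

It remains to give, for each row, the name of its cluster in $\X'$. For a row known to be settled, the header determines this name. The moved rows in light clusters of $\X$ all lie in heavy clusters of $\X'$. We list them under the symbols of those clusters, at cost $\ln(2m)$ per row and $\ln2$ per symbol. The unlisted rows of light clusters are settled. Each row in a heavy cluster of $\X$ receives a flag of cost $O(1)$. The flag declares the row settled, or selects one of four ways to give the name:
\begin{itemize}
\item as one of the two sources in the header, at cost $O(1)$;
\item as the symbol at the same vertex of $\Gamma$, at no cost;
\item as the symbol at a neighbor with a higher number, at cost $O(\ln\ln m)$;
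\item outright, at cost at most $\ln(2m)$.
\end{itemize}

Charge a row one unit whenever it is listed or its name is given outright, in either direction. Every moved row lies in some heavy cluster. So by \eqref{eq:heavy}, the total cost is at most $\ln m$ times the number of units, plus $o(T)+O(1)$. We now count the units.

A row $i\in I$ is charged at most $|E_i\cap J|$ units. If this number is zero, its two clusters share a vertex. If it is one, their vertices are adjacent, and one of the two directions goes to the higher number. No row is ever charged more than two units. By \eqref{eq:J}, the rows of $I$ are charged at most $\sum_{i\in I}w_i/b$ in total.

A mixed row that is not short is charged at most $2\le(1+2\eta)w_i/b$ units. A short row is charged one unit for being listed, and $1\le(1+2\eta)w_i/b$ by \eqref{eq:moved}. It is charged a second unit only if the short rows of its heavy cluster $H$ have at least three sources. As $H$ is not crowded, it then has fewer than $\eta^2|H|$ short rows. By \eqref{eq:heavy}, there are at most $2\eta d/b$ such second units. Altogether there are at most $(1+4\eta)d/b$ units, which proves \eqref{eq:rows}.

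Describe the column partitions in the same way. Given $\X$ and both partitions of $\X'$, predict each block of $\X'$ by the majority value of $\X$ on it, with ties going to zero, and list the wrong predictions. At least half of a wrongly predicted block lies in $E$, so there are at most $2d/(ab)$ of them. Their list costs at most $2d\ln(2mn)/(ab)+\ln2$. This is $o(d)$, by \eqref{eq:range} and because $d\ge\min(a,b)$ by \eqref{eq:dmin}. We have now described $\X'$, and hence $E$, from $\X$. Adding the two directions and using \eqref{eq:range},
\begin{align*}
\frac{\ell_\X(E)+\ell_{\X'}(E)}{2}
&\le\frac{1+4\eta}{2}\left(\frac{\ln m}{b}+\frac{\ln n}{a}\right)d+o(d)\\
&\le\frac{1+4\eta}{1+\delta}\,\gb d+o(d).
\end{align*}
For $\eta<\delta/4$, the set $E$ is a witness with $\theta=1/2$ and with $\gamma$ a positive constant times $d\ge\min(a,b)$.
\end{pf}

\subsection{Estimation of an Arbitrary Rating Matrix}
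\label{sect:final}

The upper and lower bounds match, and together they give our main theorem.

\begin{theorem}
\label{thm:final}
Fix $p,\epsilon$ and $\delta\in(0,1)$, and let $m,n\tends\infty$.
\begin{enumerate}
\item Let $\ln m=\Theta(\ln n)$, $s\le mn$, $u\le n/4$ and $v\le m/4$, with $u/\ln m\tends\infty$ and $v/\ln n\tends\infty$. Then
\[
\pe(\cM(s,u,v))\tends
\begin{cases}
1,& s\le(1-\delta)\frac{\ln(mn)}{\ln(1/p_1)},\\[3pt]
0,& s\ge(1+\delta)\frac{\ln(mn)}{\ln(1/p_1)}.
\end{cases}
\]
\item Let $a\le m/3$ and $b\le n/3$, with no condition on the relative sizes of $m$ and $n$. Then
\[
\pe(\cX(a,b))\tends
\begin{cases}
1,&\min\big(\frac{a}{a^\ast},\frac{b}{b^\ast}\big)\le1-\delta,\\[3pt]
0,&\min\big(\frac{a}{a^\ast},\frac{b}{b^\ast}\big)\ge1+\delta.
\end{cases}
\]
In particular, for $m=\beta n$ with $\beta>0$ fixed and $a=b$, the threshold is $a=K\ln n$, where
\[
K=\min_{0\le\theta\le1/2}\frac{1+\theta}{g(\theta)}\in\left[\frac1\gb,\frac{3}{2\gb}\right].
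\]
\end{enumerate}
\end{theorem}
\begin{pf}
The limits equal to one are Theorem \ref{thm:lower}. Above the threshold in Part 1), we have $R\le\gb/(1+\delta)+o(1)$ and $\min(s,u,v)\tends\infty$, so Theorem \ref{thm:ml} applies. Above the threshold in Part 2), Theorem \ref{thm:upper} applies. For $m=\beta n$, both $a^\ast$ and $b^\ast$ are at most $(1+o(1))K\ln n$. They are asymptotic to $K\ln n$ when $a=b=O(\ln n)$, since then $\ln\nu\sim\ln n$.
\end{pf}

\noindent
{\bf Remark:} The ensemble of \cite[Theorem 3]{add} and \cite[Theorem 1]{add2} has $r$ row clusters of size $m_0$, $t$ column clusters of size $n_0$, and independent fair block values. With probability $1-o(1)$, such a matrix lies in $\cM(m_0n_0,u,v)$ with $u=n/(40\ln m)$ and $v=m/(40\ln n)$. Indeed, unequal rows always differ in at least $n/t$ places, and for $t\ge40\ln m$ Hoeffding's inequality gives $n/3$ places except with probability $m^2e^{-t/18}$. Columns are symmetric. So Part 1) yields recovery for $m_0n_0\ge(1+\delta)\ln(mn)/\ln(1/p_1)$, with no condition on $r$ or $t$.

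\medskip\noindent
{\bf Remark:} Some separation is necessary in Part 1). By Part 2), recovery fails on $\cX(\lfloor m/3\rfloor,b)$ for $b\le(1-\delta)\ln(m)/\gb$, although every block has at least $\lfloor m/3\rfloor$ entries.

\medskip\noindent
{\bf Remark:} For $p>0$, ML decoding over $\cX(a,b)$ does not attain $K$. In the proof of Theorem \ref{thm:lower}, Part 2), set all $M$ random rows to $x_0$. Changing one of them to some $x_l$ gives $Mk$ competitors that alter disjoint sets of entries. By Cram\'er's theorem, each is more likely than the true matrix with probability $e^{-b\gb+o(b)}$. So ML fails with probability tending to one if $b\le(1-\delta)\ln(m\nu)/\gb$. For $m=\beta n$ and $a=b$, its constant is at least $2/\gb$, whereas $K\le3/(2\gb)$. The minimization over $\theta$ reflects the unequal prior odds of large and small clusters. A similar tilted exponent appears for one hidden community in \cite{hwx}.

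\medskip\noindent
{\bf Remark:} When $u\ge C\sqrt{n\ln m}$ and $v\ge C\sqrt{m\ln n}$ for a large constant $C$, the polynomial time algorithm of \cite{add} attains Part 1). Its normalized distance between two observed rows has a mean that grows by $\kappa/n$ for each true disagreement, where $\kappa=(1-\epsilon)^2(1-2p)^2$. With the threshold placed at $u/2$ disagreements, Hoeffding's inequality bounds the row clustering error by $m^2e^{-\kappa^2u^2/(2n)}$. Columns are similar, and majority decoding then errs with probability at most $mnp_1^s$.

In contrast, Part 2) with $p>0$ contains the planted biclique problem. Plant an $a\times a$ biclique in an $n\times n$ random bipartite graph of density $p/(1-p)$, delete each edge with probability $p$, and apply the erasures. The result is the channel output for the indicator matrix of the biclique, which lies in $\cX(a,a)$. Finding such a biclique for $a\le n^{1/2-\delta}$ is conjectured to need superpolynomial time; see \cite{feldman} for evidence.

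\section{Conclusion}
\label{sect:con}

The threshold $\ln(mn)/\ln(1/p_1)$ needs neither random ratings nor equal clusters, only a superlogarithmic separation between rows and between columns. Without separation, every block constant matrix can be recovered once its row and column clusters exceed the sizes \eqref{eq:ab} by a factor $1+\delta$, and neither constant can be lowered. We have not determined the exact boundary for $\cM(s,u,v)$ when $s$, $u$ and $v$ are all logarithmic, nor the exact constants for $\cX(a,b)$ when $\epsilon\tends1$. Theorem \ref{thm:ml} gives sufficient conditions in both cases.

\end{document}
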